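# THE WORST-CASE ORDER OF APPROXIMATION IN VILLE'S THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A zero-sum game with a continuous payoff $K$ on a product $S\times T$ of compact metric spaces has a value $v$, which the maximizing player can secure by a probability measure on $S$. For the unit square this is Ville's theorem. Kretschmer (**5**, § 5.6) derives it from his duality theory, the optimal strategies being extremal elements of a programme in the space of functions of bounded variation. These elements need not be step functions, and one may ask how nearly they can be replaced by step functions. If $v_n$ is the most that can be secured by mixing $n$ pure strategies, the problem is to find how large $v-v_n$ can be.

For matrices with entries in $[0,1]$ and $m$ opposing strategies, sampling gives $v-v_n=O((\log m/n)^{1/2})$ **(1**; **6)**. Lower bounds appear in **(1**; **4)**, and the method of **(14)** improves $\log m$ to $\log(m/n)$ when $m\geqslant 2n$; see **(12)**. Sampling is applied to infinite games in **(3)**. For integral kernels, stratified sampling gives bounds of the form $n^{-1/2-a}(\log n)^{1/2}$ **(8**; **11)**, and the logarithm has been removed for particular kernels by partial colouring **(9**; **13)**. Partial colouring is combined with generic chaining in **(10)**.

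This paper determines the worst case for every pair of compact metric spaces, over the kernels which are Lipschitz with constant one in each variable. The answer is exact up to absolute factors in the error and in $n$. For kernels on the unit square with moduli of continuity $\omega_1$ and $\omega_2$ in the two variables, it is of the order

$$n^{-1/2}\sum_{k=1}^{n}k^{-1/2}\min\{\omega_1(1/n),\ \omega_2(2^{-k}/n)\}.$$

For Lipschitz kernels on the square, for example, the number of pure strategies needed to come within $\epsilon$ of the value is of the order $\epsilon^{-2/3}$ in the worst case. The kernels constructed for the lower bounds depend on $n$.

The upper bound follows the methods just cited. The main contribution is the matching lower bound, which is a counterpart for games of Talagrand's majorizing measure theorem **(15)**. It must hold for all $n$-point strategies simultaneously, with points and weights chosen after the kernel is known. It must also add up losses from many scales. An example will show that covering numbers do not determine the answer.

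Four lemmas are collected in § 2, and the two bounds are proved in § 3. Section 4 treats the unit square, Kretschmer's programme, and kernels of any finite smoothness on cubes. Examples are given in § 5.

**2. Preliminary lemmas.** Metrics are denoted by $d$, closed balls by $B(x,s)$, the Euclidean inner product by $\langle\ ,\ \rangle$, and the supremum norm by $\|\ \|$. The letters $C$ and $c$ stand for positive constants which may change from line to line. They are absolute except in Theorem 4. We put

$$N_j=2^{16^j}\qquad(j=0,1,\dots),$$

so that $N_0=2$, $N_{j+1}=N_j^{16}$, and $N_1\cdots N_j\leqslant N_j^2$.

The following form of the partial colouring theorem of Lovett and Meka **(7)** will be used. It is obtained from theirs by letting the approximation parameter tend to zero.

*If $y_l\in R^k$ and $c_l\geqslant0$ are finitely many vectors and numbers with $\sum_l\exp(-c_l^2/16)\leqslant k/16$, then some $x\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,y_l\rangle|\leqslant c_l\langle y_l,y_l\rangle^{1/2}$ for all $l$.*

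LEMMA 1. *Let $g$ be a probability measure on a compact metric space. Let $\Phi_0,\dots,\Phi_J$ be families of bounded Borel functions with $|\Phi_0|\leqslant3n$ and $|\Phi_j|\leqslant nN_j$ for $j\geqslant1$. There is a probability measure $h$, supported on at most $160n$ points, such that $\int\phi\,d(h-g)=0$ for $\phi\in\Phi_0$ and*

$$\Big|\int\phi\,d(h-g)\Big|\leqslant C4^jn^{-1/2}\|\phi\|\qquad(\phi\in\Phi_j,\ j\geqslant1).$$

*Proof.* The mean of a bounded random vector in a finite dimensional space lies in the convex hull of its range. We may therefore assume that $g$ has finite support.

Suppose that $g$ has $s>160n$ atoms. Let $r_1,\dots,r_k$ be the $k=\lfloor s/2\rfloor\geqslant80n$ lightest ones. Their weights $g_i$ are at most $1/k$. Apply the partial colouring theorem to the vectors $(g_i\phi(r_i))_{i\leqslant k}$, with threshold $0$ for $\phi\in\Phi_0$ and for the constant function $1$, and threshold $4^{j+1}$ for $\phi\in\Phi_j$, $j\geqslant1$. This is permitted because

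$$3n+1+n\sum_{j\geqslant1}(2/e)^{16^j}\leqslant5n\leqslant k/16.$$

After a change of sign, at least $k/4$ coordinates of the resulting $x$ equal $-1$. Replace $g_i$ by $g_i(1+x_i)$. We obtain a probability measure with at most $11s/12$ atoms. The integrals of the members of $\Phi_0$ are unchanged, and that of $\phi\in\Phi_j$ changes by at most $4^{j+1}k^{-1/2}\|\phi\|$.

Repeat until at most $160n$ atoms remain. The values of $s$ decrease geometrically, so the numbers $k^{-1/2}$ have sum at most $Cn^{-1/2}$.

A probability vector in $R^{2n}$ will be called *sparse* if it has at most $n$ non-zero coordinates. The uniform probability vector is denoted by $u$, and

$$\theta_j=\tfrac1{23}\min\{1,\ 4^jn^{-1/2}\}.$$

LEMMA 2. *Let $j\geqslant1$, and let there be given at most $2nN_j$ disjoint groups of $N_j$ indices each. Vectors $\xi_w\in\{-1,1\}^{2n}$ can be assigned to the indices so that, for every sparse $p$, fewer than $2^{1-j}n$ groups fail to contain an index $w$ with $\langle p-u,\xi_w\rangle>\theta_j$.*

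*Proof.* Write $N=N_j$, and choose all signs independently and uniformly. We first show that a fixed sparse $p$ satisfies

$$\Pr\{\langle p-u,\xi_w\rangle>\theta_j\}\geqslant N^{-1/2}.\tag{1}$$

There are $n$ coordinates of $p-u$ equal to $-1/(2n)$. Hence $\langle p-u,\xi_w\rangle=X/(2n)+Y$, where $X$ is a sum of $n$ independent signs and $Y$ is symmetric and independent of $X$. Divide these signs into $k=\min(n,16^{j-1})$ blocks, each of size at least $n/(2k)$. A sum of $b$ signs has second moment $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality it is at least $\frac12b^{1/2}$ with probability at least $3/32>1/16$. Thus, with probability at least $\frac1216^{-k}\geqslant\frac12N^{-1/4}\geqslant N^{-1/2}$, we have both $X\geqslant(kn/8)^{1/2}$ and $Y\geqslant0$. Since $(k/(32n))^{1/2}>\theta_j$, this proves (1).

The passage to all $p$ uses a counting device familiar from random sampling in linear programming; compare **(2)**. Put $l=\lceil2^{1-j}n\rceil$, so that $l\leqslant n\leqslant2^{j-1}l\leqslant lN/2$. If the conclusion fails, there are $l$ groups and a set $I$ of $n$ coordinates such that the $lN$ inequalities

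$$\langle p-u,\xi_w\rangle\leqslant\theta_j$$

belonging to these groups have a solution in the simplex of probability vectors supported on $I$. Let $p^*$ be the solution of least Euclidean norm. Apply Helly's theorem, in the affine hull of the simplex, to these half-spaces and to the convex set of points of the simplex which are shorter than $p^*$. It shows that $p^*$ is already the solution of least norm of some $n$ of the inequalities.

Fix the groups, the set $I$, and these $n$ indices, and condition on the $n$ corresponding vectors. Then $p^*$, if it exists, is determined. By (1), it satisfies the other $lN-n$ inequalities with probability at most $\exp(-lN^{1/2}/2)$. The number of choices is at most

$$\binom{2nN}{l}4^n\binom{lN}{n}\leqslant(e2^jN)^l(4eN)^n\leqslant N^{(2+2^j)l}.$$

Since $(2+2^j)\log N_j<N_j^{1/2}/2$ for $j\geqslant1$, the probability of failure is less than one.

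For the next two lemmas fix an integer $J\geqslant1$ and a finite metric space $T$. A *tree* will mean a finite rooted tree whose leaves are distinct points of $T$, and in which each internal node $w$ has a *level* $j(w)\in\{1,\dots,J\}$ and a *width* $\delta(w)>0$ satisfying the following conditions.

(i) The node $w$ has exactly $N_{j(w)}$ children.

(ii) Leaves descending from different children of $w$ are at distance at least $\delta(w)$.

(iii) If a child $w'$ of $w$ is internal, then $j(w')>j(w)$ and $\delta(w')\leqslant\delta(w)/2$.

The *size* of a tree is the minimum, over the branches from the root to a leaf, of $\sum4^{j(w)}\delta(w)$. A single point is a tree of size zero. For non-empty $A\subset T$, let $F_j(A)$ be the supremum of the sizes of the trees with leaves in $A$ and all levels at least $j$. This number increases with $A$ and decreases with $j$.

Suppose that $j\leqslant J$, that $x_1,\dots,x_{N_j}$ are at mutual distances at least $a>0$, and that the sets $H_i\subset A\cap B(x_i,a/8)$ are non-empty. Joining trees in the $H_i$ under a root of width $a/2$ gives

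$$F_j(A)\geqslant4^ja/2+\min_iF_{j+1}(H_i).\tag{2}$$

The next lemma is Talagrand's partitioning argument (**16**, chapter 1), stopped at level $J$.

LEMMA 3. *Every non-empty $A\subset T$ has non-empty subsets $A_1,\dots,A_J$ such that $|A_j|\leqslant N_j^2$ and*

$$\sum_{j=1}^J4^jd(t,A_j)\leqslant2\operatorname{diam}A+256F_1(A)\qquad(t\in A).$$

*Proof.* Assume that $\operatorname{diam}A>0$. We construct successively finer partitions $\mathfrak P_0=\{A\},\mathfrak P_1,\dots,\mathfrak P_J$. Each cell carries a label which bounds its diameter, and the initial label is $\operatorname{diam}A$.

Let $D\in\mathfrak P_{j-1}$ have label $a$, and put $D_1=D$. As long as $i\leqslant N_j$ and $D_i$ is non-empty, choose $x_i\in D_i$ to maximize $F_{j+1}(D_i\cap B(x_i,a/128))$, and put $D_{i+1}=D_i\setminus B(x_i,a/16)$. The new cells are the sets $D_i\cap B(x_i,a/16)$ with $i<N_j$, labelled $a/8$, and the remainder $D_{N_j}$, labelled $a$. Empty sets are omitted. If the remainder is non-empty, (2) and the choice of the $x_i$ show that

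$$F_j(D)\geqslant4^ja/32+F_{j+1}(H)\tag{3}$$

for every non-empty $H\subset D_{N_j}$ of diameter at most $a/128$. Let $A_j$ contain one point from each cell of $\mathfrak P_j$. Then $|A_j|\leqslant N_1\cdots N_j\leqslant N_j^2$.

Fix $t\in A$. Let $D^j$ be its cell in $\mathfrak P_j$, let $a_j$ be the label of that cell, and put $b_j=4^ja_j$. Call $j\geqslant1$ stationary if $a_j=a_{j-1}$. Otherwise $b_j=b_{j-1}/2$, and consequently

$$\sum_{j=0}^Jb_j\leqslant2b_0+2\sum_{j\text{ stationary}}b_j.$$

Among the stationary indices with a given value of $a_j$, retain only the last. If the retained indices are $j_1<j_2<\cdots$, the sum over the stationary indices is at most $\frac43\sum_kb_{j_k}$.

Put $f_k=F_{j_k}(D^{j_k-1})$, and put $f_k=0$ when $j_k$ does not exist. When $j_{k+3}$ exists, the cell $D^{j_{k+3}-1}$ lies in $D^{j_k}$ and has diameter at most $a_{j_k}/512$. Thus (3) gives $b_{j_k}\leqslant32(f_k-f_{k+3})$. When $j_{k+3}$ does not exist, the same follows by taking $H=\{t\}$. Hence $\sum_kb_{j_k}\leqslant96F_1(A)$. As $d(t,A_j)\leqslant a_j$, the lemma follows.

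A single large tree does not suffice for a lower bound, since a player with $n$ free weights can equalize the payoffs at about $n$ points of $T$. The last lemma will supply either $2n$ separate large trees or a large configuration on one scale.

LEMMA 4. *Let $\lambda>0$. Suppose that*

(a) *for no $j\in\{1,\dots,J\}$ does $T$ contain $2nN_j$ points at mutual distances at least $4^{-j}\lambda$;*

(b) *$T$ does not contain $2n$ balls $B(x_i,s_i)$ with $F_1(B(x_i,s_i))\geqslant\lambda$ and $d(x_i,x_k)\geqslant2(s_i+s_k)$ for $i\neq k$.*

*Then there are non-empty sets $T_0,\dots,T_J\subset T$ with $|T_j|\leqslant2^{16}nN_j$ and*

$$\sum_{j=0}^J4^jd(t,T_j)\leqslant C\lambda\qquad(t\in T).$$

*Proof.* By (a), there are sets $U_j$, $1\leqslant j\leqslant J$, with $|U_j|<2nN_j$ and $d(t,U_j)<4^{-j}\lambda$ for all $t$.

Let $s(x)\in(0,\infty]$ be the least radius for which $F_1(B(x,s))\geqslant\lambda$. Go through the points with finite $s(x)$ in increasing order of $s(x)$, and keep $x$ if $d(x,y)\geqslant2(s(x)+s(y))$ for every $y$ already kept. By (b), the set $U$ of points kept has fewer than $2n$ elements. Moreover $d(x,U)<4s(x)$ whenever $s(x)$ is finite.

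Put $\sigma(x)=d(x,U\cup U_1)$. Then $\sigma(x)\leqslant\lambda/4$ and $F_1(B(x,\sigma(x)/4))<\lambda$ for every $x$. Let $A_j(x)$ be the sets which Lemma 3 provides for the ball $B(x,\sigma(x)/4)$. Define $T_0=U_1$ and

$$T_j=U\cup U_1\cup\bigcup_{1\leqslant i<j}\ \bigcup_{x\in U_i}A_{j-1}(x)\qquad(1\leqslant j\leqslant J).$$

Then $|T_0|\leqslant2^{16}nN_0$, and for $j\geqslant1$

$$|T_j|\leqslant2n\big(1+N_1+(j-1)N_{j-1}^3\big)\leqslant6nN_j.$$

Fix $t$. Let $i$ be the least index in $\{1,\dots,J\}$ with $4^{-i}\lambda\leqslant\sigma(t)/5$, and put $i=J$ if there is none. In either case $4^i\sigma(t)\leqslant20\lambda$. The terms with $j\leqslant i$ therefore contribute at most $C\lambda$.

If $i<J$, take $x\in U_i$ with $d(t,x)\leqslant\sigma(t)/5$. Then $\sigma(x)\geqslant4\sigma(t)/5$, so that $t\in B(x,\sigma(x)/4)$. By Lemma 3,

$$\sum_{j>i}4^jd(t,T_j)\leqslant\sum_{j>i}4^jd(t,A_{j-1}(x))\leqslant C\lambda.$$

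**3. Games on compact metric spaces.** Let $S$ and $T$ be non-empty compact metric spaces. A kernel $K$ is *admissible* if

$$|K(r,t)-K(r',t')|\leqslant d(r,r')+d(t,t').$$

For a measure $g$ on $S$ write $K(g,t)=\int K(r,t)\,dg(r)$. The *value* $v(K)$ is the maximum of $\min_tK(g,t)$ over probability measures $g$, and $v_n(K)$ is the maximum over those supported on at most $n$ points. The *worst-case loss* is

$$E_n=E_n(S,T)=\sup\{v(K)-v_n(K);\ K\text{ admissible}\}.$$

Let $e_n(S)$ be the least radius for which $S$ is covered by $n$ balls, and let $J(n)$ be the largest integer $J$ with $16^J\leqslant n$. Define

$$G_n=G_n(S,T)=n^{-1/2}\inf\ \sup_{t\in T}\ \sum_{j=0}^{J(n)}4^j\min\{e_n(S),\ d(t,T_j)\},$$

the infimum being taken over non-empty sets $T_j\subset T$ with $|T_j|\leqslant nN_j$. This is a modification of Talagrand's functional $\gamma_2(T)$. The nets are $n$ times larger, the sum is finite, and the distances are cut off at $e_n(S)$.

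THEOREM 1. *For all $S$, $T$, and $n\geqslant1$,*

$$E_{160n}\leqslant CG_n.$$

*Proof.* Put $\rho=e_n(S)$ and $J=J(n)$. If $\rho=0$, then $S$ has at most $n$ points and there is nothing to prove. Otherwise $d'=\min(d,\rho)$ is a metric on $T$.

Let $K$ be admissible and let $g$ attain $v(K)$. Choose a Borel map $\kappa$ of $S$ into itself, with at most $n$ values, such that $d(r,\kappa r)\leqslant\rho$. The kernel $L(r,t)=K(r,t)-K(\kappa r,t)$ is bounded by $\rho$, and hence

$$|L(r,t)-L(r,t')|\leqslant2d'(t,t').$$

Take sets $T_j$ as in the definition of $G_n$, and let $\pi_jt$ be a point of $T_j$ nearest to $t$. Let $\Phi_0$ consist of the indicators of the fibres of $\kappa$ and the functions $L(\cdot,t)$, $t\in T_0$. For $j\geqslant1$, let $\Phi_j$ consist of the functions $L(\cdot,t)-L(\cdot,\pi_{j-1}t)$, $t\in T_j$. Let $h$ be given by Lemma 1. Since $h-g$ vanishes on each fibre, $K(h-g,t)=L(h-g,t)$.

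Fix $t$, and define $t_J=\pi_Jt$ and $t_{j-1}=\pi_{j-1}t_j$. Put $\delta_j=d'(t,T_j)$ and $\eta_j=d'(t,t_j)$. Then

$$\eta_J=\delta_J,\qquad d'(t_j,t_{j-1})\leqslant\eta_j+\delta_{j-1},\qquad\eta_{j-1}\leqslant2\eta_j+\delta_{j-1}.$$

Multiplying the last inequality by $4^{j-1}$ and summing, we find $\sum4^j\eta_j\leqslant2\sum4^j\delta_j$. Since $L(h-g,t_0)=0$ and $n^{1/2}<4^{J+1}$,

$$|K(h-g,t)|\leqslant4\delta_J+Cn^{-1/2}\sum_{j=1}^J4^j(\eta_j+\delta_{j-1})\leqslant Cn^{-1/2}\sum_{j=0}^J4^j\delta_j.$$

Take the supremum over $t$ and then the infimum over the sets $T_j$.

THEOREM 2. *For all $S$, $T$, and $n\geqslant1$,*

$$E_n\geqslant cG_{2^{16}n}.$$

*Proof.* Put $\rho=e_{2^{16}n}(S)$ and $J=J(2^{16}n)$, and assume that $\rho>0$. For $j\leqslant J$ we have $4^j\leqslant256n^{1/2}$, so that

$$\theta_j\geqslant c4^jn^{-1/2}.\tag{4}$$

By choosing each point as far as possible from its predecessors, we obtain $r_1,\dots,r_{2n}\in S$ at mutual distances at least $\rho$. Replace the metric of $T$ by $\min(d,\rho)$. This leaves $G_{2^{16}n}$ unchanged and does not increase $E_n$.

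We first show how to turn a vector function into a game. Let $f$ map a finite subset $T_*$ of $T$ into $R^{2n}$, and suppose that

$$\|f(t)\|\leqslant2\rho,\qquad\|f(t)-f(t')\|\leqslant4d(t,t').\tag{5}$$

We claim that

$$E_n\geqslant\tfrac1{16}\min_{p\text{ sparse}}\ \max_{t\in T_*}\ \langle p-u,f(t)\rangle.\tag{6}$$

Extend each coordinate $f_i$ to $T$ by McShane's formula and truncation, so that (5) is preserved. Put $K_i(t)=(\langle u,f(t)\rangle-f_i(t))/16$ and

$$K(r,t)=\max\Big\{-\rho/4,\ \max_i\big(K_i(t)-d(r,r_i)\big)\Big\}.$$

Then $|K_i|\leqslant\rho/4$, the kernel $K$ is admissible, and $K(r_i,\cdot)=K_i$. The uniform mixture of the $r_i$ shows that $v(K)\geqslant0$. For any $r$, at most one index $i$ has $d(r,r_i)<\rho/2$, and the other indices contribute at most $-\rho/4$ to the maximum. Thus $K(r,\cdot)\leqslant K_i$ for some $i$. In computing $v_n(K)$ we may therefore restrict the player to sparse mixtures $p$ of the $r_i$. Their payoff is $-\langle p-u,f(t)\rangle/16$, and (6) follows.

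Now let $T'$ be a non-empty finite subset of $T$, and let $\lambda>0$. We show that if either hypothesis of Lemma 4 fails in $T'$, then

$$E_n\geqslant c\lambda n^{-1/2}.\tag{7}$$

Suppose that (a) fails for some $j$. Divide the $2nN_j$ separated points into $2n$ groups of $N_j$ points, take the vectors $\xi_t$ of Lemma 2, and put $f(t)=4^{-j}\lambda\xi_t$. Since $4^{-j}\lambda\leqslant\operatorname{diam}T\leqslant\rho$, the conditions (5) hold. For each sparse $p$, some $t$ has $\langle p-u,\xi_t\rangle>\theta_j$. Hence (4) and (6) give (7).

Suppose that (b) fails. Choose in each of the $2n$ balls a tree of size at least $\lambda/2$. Since levels increase along branches, a tree has at most $N_1\cdots N_{j-1}\leqslant N_j$ nodes of level $j$. For each $j$, apply Lemma 2 to the groups formed by the children of the nodes of level $j$ in all the trees. This assigns a sign vector to every node other than a root. If $w_0,\dots,w_m$ is the branch from a root to a leaf $t$, put

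$$f(t)=\sum_{l=0}^{m-1}\delta(w_l)\,\xi_{w_{l+1}}.$$

We verify (5). By (ii) and (iii), $\|f(t)\|\leqslant2\delta(w_0)\leqslant\min(2\rho,4s_i)$ on the $i$th tree. If the branches to $t$ and $t'$ separate at a node $w$, then

$$\|f(t)-f(t')\|\leqslant4\delta(w)\leqslant4d(t,t').$$

If $t$ and $t'$ belong to the $i$th and $k$th trees, with $i\neq k$, then $d(t,t')\geqslant s_i+s_k$ and $\|f(t)-f(t')\|\leqslant4(s_i+s_k)$.

Let $p$ be sparse. Call a node of level $j$ *bad* if none of its children $w$ satisfies $\langle p-u,\xi_w\rangle>\theta_j$. The number of bad nodes is less than $\sum_{j\geqslant1}2^{1-j}n=2n$. One of the trees therefore has no bad node. Descending this tree through children which satisfy the inequality, we reach a leaf $t$ with

$$\langle p-u,f(t)\rangle\geqslant\sum_l\theta_{j(w_l)}\delta(w_l)\geqslant c\lambda n^{-1/2}.$$

Again (6) gives (7).

It follows that if $\lambda>Cn^{1/2}E_n$, then Lemma 4 applies to every $T'$. When $T'$ is $\eta$-dense in $T$, the sets it provides satisfy

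$$\sum_{j=0}^J4^jd(t,T_j)\leqslant C\lambda+4^{J+1}\eta\qquad(t\in T).$$

Letting $\eta$ tend to zero, we obtain $G_{2^{16}n}\leqslant C\lambda n^{-1/2}$ for all such $\lambda$. This proves the theorem.

COROLLARY 2.1. *Let $n_E(\epsilon)$ and $n_G(\epsilon)$ be the least $n$ for which $E_n\leqslant\epsilon$ and $G_n\leqslant\epsilon$, respectively. Then*

$$2^{-16}n_G(C\epsilon)\leqslant n_E(\epsilon)\leqslant160\,n_G(c\epsilon).$$

*Proof.* Apply Theorem 2 with $n=n_E(\epsilon)$ and Theorem 1 with $n=n_G(c\epsilon)$.

**4. Games on squares and cubes.** A *modulus* is a continuous, non-decreasing, subadditive function on $[0,\infty)$ which vanishes at zero and nowhere else. The sign $\asymp$ means that the ratio of the two sides lies between positive constants.

THEOREM 3. *Let $\omega_1$ and $\omega_2$ be moduli, and let $K$ range over the kernels on the unit square with*

$$|K(r,t)-K(r',t')|\leqslant\omega_1(|r-r'|)+\omega_2(|t-t'|).$$

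*Then, with absolute constants and for all $n\geqslant1$,*

$$\sup_K\,\big(v(K)-v_n(K)\big)\asymp\Omega_n,\qquad\Omega_n=n^{-1/2}\sum_{k=1}^nk^{-1/2}\min\{\omega_1(1/n),\ \omega_2(2^{-k}/n)\}.$$

*Proof.* Give the two unit intervals the metrics $\omega_1(|r-r'|)$ and $\omega_2(|t-t'|)$. The supremum in question is then $E_n$, and $e_n(S)=\omega_1(1/(2n))$. Let $\phi(k)$ be the minimum occurring in $\Omega_n$. Since $\phi$ is non-increasing,

$$\Omega_n\asymp n^{-1/2}\sum_{j=0}^{J(n)}4^j\phi(16^j).$$

Equally spaced sets $T_j$ now give $G_n\leqslant C\Omega_n$.

Conversely, let any sets $T_j$ with $|T_j|\leqslant nN_j$ be given. The points within ordinary distance $1/(8nN_j^2)$ of $T_j$ form a set of length at most $1/(4N_j)$. These lengths have sum less than one, so some $t$ lies in none of the sets. For this $t$, subadditivity gives

$$\min\{e_n(S),d(t,T_j)\}\geqslant\phi(2\cdot16^j)/8.$$

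As $\phi(1)\leqslant2\phi(2)$ and $\phi(16^{j+1})\leqslant\phi(2\cdot16^j)$, we conclude that $G_n\geqslant c\Omega_n$.

By monotonicity and subadditivity, $\Omega_{n'}\asymp\Omega_n$ whenever $n\leqslant n'\leqslant2^{16}n$. Theorem 2 therefore gives the lower bound for every $n$, and Theorem 1 gives the upper bound for $n\geqslant160$. For smaller $n$, a pure strategy maximizing $K(r,0)$ loses at most $\omega_2(1)$, and every pure strategy loses at most $\omega_1(1)$. Hence $E_n\leqslant\min\{\omega_1(1),\omega_2(1)\}\leqslant C\Omega_n$.

For a positive kernel, the programme of (**5**, § 5.6) asks for the minimum $M$ of $\int_0^1dg$ over the non-decreasing functions $g$ which satisfy $\int_0^1K(r,t)\,dg(r)\geqslant1$ for all $t$. Let $M_n$ be the minimum over feasible step functions with at most $n$ jumps.

COROLLARY 3.1. *Suppose that $\omega_1(1)+\omega_2(1)\leqslant1$. Then $\sup(M_n-M)\asymp\Omega_n$, the supremum being taken over the kernels of Theorem 3 which satisfy $1\leqslant K\leqslant2$.*

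*Proof.* Each kernel of Theorem 3 can be brought into this range by adding a constant, which does not change $v-v_n$. Then $M=1/v$ and $M_n=1/v_n$, so that $(v-v_n)/4\leqslant M_n-M\leqslant v-v_n$.

Smoothness beyond the first order is not described by a metric, but Lemmas 1 and 2 still apply. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $C^\alpha$ be the usual normed space of functions whose derivatives of order $k$ satisfy a Hölder condition with exponent $\alpha-k$.

THEOREM 4. *Let $S=[0,1]^{d_1}$ and $T=[0,1]^{d_2}$, let $\alpha,\beta>0$, and put $a=\alpha/d_1$ and $b=\beta/d_2$. Let $K$ range over the continuous kernels for which every $K(\cdot,t)$ lies in the unit ball of $C^\alpha$ and every $K(r,\cdot)$ lies in the unit ball of $C^\beta$. For $n\geqslant2$, with constants depending on $\alpha,\beta,d_1,d_2$,*

$$\sup_K\,\big(v(K)-v_n(K)\big)\asymp\begin{cases}n^{-1/2-b}&\text{if }a\leqslant b,\\ n^{-1/2-a}(\log n)^{1/2}&\text{if }a>b.\end{cases}$$

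*Proof.* Put $\delta_j=\min\{n^{-a},(nN_j)^{-b}\}$.

Upper bound: Take the coarsest dyadic subdivision of $S$ into at least $m$ congruent cubes. On each cube interpolate at a fixed pattern of interior nodes by polynomials of degree $\lceil\alpha\rceil$ in each variable. This gives a projection $\Pi_m\phi=\sum_x\phi(x)\psi_x$ with at most $Cm$ nodes $x$, such that

$$\sum_x|\psi_x|\leqslant C,\qquad\|\phi-\Pi_m\phi\|\leqslant Cm^{-a}\|\phi\|_{C^\alpha}.$$

The ranges of these projections increase with $m$. Define $\Pi'_m$ on $T$ in the same way, using $\beta$.

Let $L=K-\Pi_nK$, the projection acting on $r$. Then $\|L\|\leqslant Cn^{-a}$ and $\|L(r,\cdot)\|_{C^\beta}\leqslant C$. Hence $L_j=\Pi'_{nN_j}L$, with the projection acting on $t$, satisfies $\|L-L_j\|\leqslant C\delta_j$.

Apply Lemma 1 to an optimal $g$, with a constant multiple of $n$ in place of $n$ and with $J=J(n)$. Let $\Phi_0$ consist of the functions $\psi_x$ belonging to $\Pi_n$ and the functions $L(\cdot,t)$ at the nodes of $\Pi'_{nN_0}$. Let $\Phi_j$ consist of the functions $(L_j-L_{j-1})(\cdot,t)$ at the nodes of $\Pi'_{nN_j}$. Then $K(h-g,\cdot)=L(h-g,\cdot)$ and $L_0(h-g,\cdot)=0$. The function $(L_j-L_{j-1})(h-g,\cdot)$ lies in the range of $\Pi'_{nN_j}$, so it is bounded by $C$ times its largest absolute value at the nodes. Therefore

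$$\|K(h-g,\cdot)\|\leqslant C\delta_J+Cn^{-1/2}\sum_{j=1}^J4^j\delta_{j-1}\leqslant Cn^{-1/2}\sum_{j\geqslant0}4^j\delta_j.$$

If $a\leqslant b$, the last sum is at most $Cn^{-b}$. If $a>b$, let $i$ be the least index with $N_i^b\geqslant n^{a-b}$. Then $4^i\leqslant C(\log n)^{1/2}$, and $\delta_j\leqslant n^{-a}(N_i/N_j)^b$ for $j>i$. Thus the sum is at most $Cn^{-a}(\log n)^{1/2}$. Since $h$ has at most $Cn$ atoms, and the loss never exceeds $2$, the upper bound follows.

Lower bound: The loss is non-increasing in $n$, so we may suppose that $n$ is large. Take $j=1$ if $a\leqslant b$. If $a>b$, take the largest $j$ with $N_j^b\leqslant n^{a-b}$, so that $j\geqslant1$ and $4^j\asymp(\log n)^{1/2}$. In both cases $\delta_j\theta_j$ has the order asserted.

Take the vectors $\xi_w$ of Lemma 2 for $2n$ groups. By rescaling fixed smooth bump functions, choose $2n$ functions $\zeta_i$ on $S$ and $2nN_j$ functions $\chi_w$ on $T$, with values in $[0,1]$, maximum $1$, and disjoint supports in each family. They can be chosen so that their combinations with coefficients in $[-1,1]$ have norms at most $Cn^a$ in $C^\alpha$ and $C(nN_j)^b$ in $C^\beta$, respectively. Put $\delta=c\delta_j$ and

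$$K_i(t)=\delta\sum_w\chi_w(t)\big(\langle u,\xi_w\rangle-\xi_{w,i}\big),\qquad K(r,t)=-2\delta+\sum_i\zeta_i(r)\big(K_i(t)+2\delta\big).$$

For small $c$ this kernel belongs to the class. Each $K_i$ occurs as a function $K(r,\cdot)$, and since $|K_i|\leqslant2\delta$, each $K(r,\cdot)$ is dominated by some $K_i$. As in the proof of (6), $v(K)\geqslant0$ and $v_n(K)\leqslant-\delta\theta_j$.

**5. Examples.** 5.1. *Matrix games.* Let $S$ and $T$ be finite, with all non-zero distances equal to one, and let $|T|=m$. Suppose that both sets have at least $2^{19}n$ points. In the definition of $G_n$ one may take $T_j=T$ as soon as $nN_j\geqslant m$. On the other hand, the sets $T_j$ with $2nN_j<m$ cannot together cover $T$. Theorems 1 and 2 thus recover the familiar order

$$E_n\asymp\min\Big\{1,\ \Big(\frac{\log(m/n)}n\Big)^{1/2}\Big\}.$$

5.2. *Lipschitz and Hölder kernels.* On the unit square with $\omega_1(h)=\omega_2(h)=h$, Theorem 3 gives $E_n\asymp n^{-3/2}$. Rounding an optimal strategy to a grid guarantees only the order $n^{-1}$.

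If $\omega_1(h)=h$ and $\omega_2(h)=h^\beta$ for a fixed $\beta\in(0,1)$, the order is $n^{-3/2}(\log n)^{1/2}$. With these two moduli interchanged it is again $n^{-3/2}$. More generally, in the classes of Theorem 4 the logarithmic factor produced by stratified sampling is necessary exactly when $a>b$.

5.3. *Logarithmic moduli.* Fix $\gamma>0$, and let $\omega_1=\omega_2$ be a modulus comparable with $(\log(2/h))^{-\gamma}$ on $(0,1]$. Then

$$\Omega_n\asymp n^{-1/2}\sum_{k=1}^nk^{-1/2}(k+\log n)^{-\gamma}.$$

For $n\geqslant2$, with constants depending on the modulus, the worst-case loss is therefore of the order

$$n^{-\gamma}\quad(\gamma<\tfrac12),\qquad n^{-1/2}\log n\quad(\gamma=\tfrac12),\qquad n^{-1/2}(\log n)^{1/2-\gamma}\quad(\gamma>\tfrac12).$$

5.4. *The insufficiency of covering numbers.* Let $S=T$ be the unit interval with the metric of 5.3 for $\gamma=\frac12$. Put $a_k=(\log(k+1))^{-1/2}$, and let $T'=\{x_1,x_2,\dots,x_\infty\}$, where $d(x_k,x_l)=a_k$ for $k<l\leqslant\infty$. This is a compact metric space, and

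$$e_n(T')\asymp e_n(T)\asymp(\log(n+1))^{-1/2}.$$

In $T'$, let $T_j$ consist of $x_\infty$ and the points $x_k$ with $k<nN_j$. For every finite $k$,

$$\sum_j4^jd(x_k,T_j)\leqslant a_k\sum_{N_j\leqslant k}4^j\leqslant C.$$

Theorem 1 gives $E_n(S,T')\leqslant Cn^{-1/2}$, whereas $E_n(S,T)\asymp n^{-1/2}\log n$ by 5.3. Thus two spaces whose covering radii have the same order can have worst-case losses which differ by a factor of order at least $\log n$. No formula depending only on the orders of the covering radii can replace $G_n$.
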